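# HOW MANY CHECKING RULES DOES IT TAKE TO GUARANTEE MERGING?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecast of a finite-state process merges to the true distribution if and only if it passes every short-run checking rule. Kalai, Lehrer and Smorodinsky, who proved this, asked how far the set of rules can be reduced. They suggested that finitely many rules should suffice when the truth is known to be Markov.

We show that no finite set suffices in general, even when the truth is i.i.d. and the checker knows the forecasting rule. When the truth is unrestricted, the least sufficient number of short-run rules is, for every forecast, exactly non(ℳ), the least cardinality of a nonmeager set of reals. For forecasts bounded away from zero, this number cannot be lowered by using arbitrary tests that a correct forecast passes with probability one. For some forecasts, it cannot be lowered by knowing that the truth is stationary and ergodic. In contrast, it is consistent with the usual axioms of set theory that strictly fewer rules guarantee weak merging.

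## 1. Introduction

The accuracy of a probabilistic forecast cannot be observed, but its record on empirical checks can. This raises three questions: (1) How many checks must a forecast pass before its accuracy is guaranteed? (2) How much does prior knowledge of the process reduce this number? (3) Can tests other than calibration do better?

Kalai, Lehrer and Smorodinsky (1996), henceforth KLS, connect merging, which goes back to Blackwell and Dubins (1962), with calibration, which goes back to Dawid (1982). They prove that next-period forecast errors vanish if and only if the forecast passes all short-run checking rules. There is a continuum of such rules, and the one that exposes a bad forecast in their proof is built from the unknown truth. In their concluding section KLS therefore ask for smaller *sufficient* sets of rules, possibly relative to a known class of processes. They suggest that a finite set should do for the Markov class.

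This paper determines how small a sufficient set can be. The answers involve two standard cardinals. The number non(ℳ) is the least size of a set of reals that is not meager, and cov(𝒩) is the least number of Lebesgue null sets that cover the line. They satisfy

$$\aleph_1\le \operatorname{cov}(\mathcal N)\le \operatorname{non}(\mathcal M)\le 2^{\aleph_0}.$$

Each entry of the following table is the number of checks needed for the least favorable forecast. The checks may be tailored to the forecasting rule.

| The truth is known to be | Merging, by short-run rules | Merging, by arbitrary tests | Weak merging, by short-run rules that check every date |
|---|---|---|---|
| i.i.d., or Markov | ℵ₀ | 1 | 1 |
| stationary and ergodic | non(ℳ) | cov(𝒩) | 1 |
| unrestricted | non(ℳ) | non(ℳ) | between cov(𝒩) and non(ℳ) |

The entries equal to 1, and the upper bound ℵ₀, follow easily from known learning results. The remaining bounds are the contribution of the paper. We do not identify the last entry, but we show that each of its two bounds is consistently strict.

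In the Cohen model non(ℳ) = ℵ₁ < 2^{ℵ₀}, while Martin's axiom gives non(ℳ) = 2^{ℵ₀}. Hence the usual axioms (ZFC) cannot decide whether the continuum of rules in the KLS theorem can be replaced by a set of smaller cardinality.

### Countable Sets of Rules

It has been known since Wald (1937) that for countably many selection rules there is a single sequence that looks like a fair coin to all of them. Lehrer (2001) and Sandroni, Smorodinsky and Vohra (2003) show that a randomizing forecaster can pass countably many rules whatever the data. So countable sets are insufficient when the truth is unrestricted.

A typical sequence defeats any set of fewer than cov(𝒩) rules. To reach the exact number we use a random truth, which agrees with the forecast except at rare, well-hidden dates. The matching upper bound says that a topologically generic rule detects any given failure of merging. Baire category has been used in forecast testing by Dekel and Feinberg (2006) and Olszewski and Sandroni (2009). They apply it to outcomes and distributions, whereas we apply it to rules.

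### Learning and Checking

A checker who can learn the truth can compare the forecast with his own estimate, an idea also used by Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010). Our i.i.d. example shows that this comparison cannot be carried out by finitely many short-run rules. Bailey (1976) and Ryabko (1988) prove that no forecast merges to all stationary ergodic processes. Our stationary examples adapt Ryabko's device of attaching a fresh unknown parameter to each rarely visited state.

### Cardinal Characteristics

Blass et al. (2020) ask how many permutations are needed to disturb every conditionally convergent series. Brech, Brendle and Telles (2024) show that the analogous number for asymptotic density is non(ℳ). Like the latter paper, we use category for the upper bound and a theorem of Bartoszyński (1987) for the lower bound. Theorem 3 has relatives in the construction of infinite subsets of random sets (Greenberg and Miller (2009), Kjos-Hanssen (2009)). It also resembles the second-moment argument by which Bartoszyński, Rosłanowski and Shelah (1996) steer the graph of a function away from given null sets.

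## 2. Forecasts, Checking Rules and Sufficiency

Let Ω be a finite set of states containing 0 and 1. An outcome is a sequence $\omega=(\omega_1,\omega_2,\ldots)$, and $\omega^t$ is its history of length $t$. A *forecast* ν assigns to every history $h$ a distribution $\nu(\cdot|h)$ of the next state. It induces a distribution on outcomes, also denoted ν. The true distribution is μ, with conditional probabilities fixed arbitrarily at null histories. The error after $h$ is

$$\Delta_{\mu,\nu}(h)=\max_{B\subseteq\Omega}\,[\mu(B|h)-\nu(B|h)].$$

This is the total variation distance, and the maximum is attained at $B_{\mu,\nu}(h)=\{s:\mu(s|h)>\nu(s|h)\}$.

**Definition 1:** ν *merges* to μ if $\Delta_{\mu,\nu}(\omega^t)\to0$ μ-almost surely. It *weakly merges* to μ if $T^{-1}\sum_{t<T}\Delta_{\mu,\nu}(\omega^t)\to0$ μ-almost surely.

**Definition 2 (KLS):** A *short-run checking rule*, or simply a *rule*, is a pair $r=(C,D)$ of functions on histories, with $C(h)\in\{0,1\}$ and $D(h)\subseteq\Omega$. It *checks* date $t$ if $C(\omega^{t-1})=1$, and it is *full* if $C\equiv1$. Its count and score are

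$$N_T=\sum_{t=1}^T C(\omega^{t-1}),\qquad S_T=\sum_{t=1}^T C(\omega^{t-1})\big[I(\omega_t\in D(\omega^{t-1}))-\nu(D(\omega^{t-1})|\omega^{t-1})\big].$$

The *failure set* $F(r,\nu)$ consists of the outcomes at which $N_T\to\infty$ but $S_T/N_T\not\to0$. The forecast *passes* $r$ under μ if $\mu(F(r,\nu))=0$.

Let $\bar S_T$ be the score with each indicator $I(\omega_t\in D(\omega^{t-1}))$ replaced by its true probability $\mu(D(\omega^{t-1})|\omega^{t-1})$.

**Lemma 1 (Dawid (1982)):** $(S_T-\bar S_T)/N_T\to0$ μ-almost surely on the event $N_T\to\infty$.

**Proof:** Divide the $t$-th increment of $S-\bar S$ by $N_t$, with $0/0=0$. The partial sums of the resulting terms form a martingale with second moments at most $\sum n^{-2}$. It converges almost surely, and Kronecker's lemma applies. ■

Thus a merging forecast passes all rules, and a weakly merging forecast passes all full rules. KLS characterize weak merging by attentive rules, which check a set of dates of positive lower density. Such a rule is equivalent to the full rule that checks the empty event at the idle dates, so we work with full rules.

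Taking μ = ν in Lemma 1 shows that $\nu(F(r,\nu))=0$. This suggests a broader notion.

**Definition 3:** A *test* of ν is a Borel set $F$ of outcomes with $\nu(F)=0$. The forecast *passes* it under μ if $\mu(F)=0$.

**Definition 4:** Let $P$ be a class of distributions. A set of rules or tests is *sufficient for ν on $P$* if ν merges to every $\mu\in P$ under which it passes all members of the set. We write $\kappa(P)$ for the least cardinal such that every forecast has a sufficient set of at most that many rules. The cardinal $\tau(P)$ is defined in the same way with tests, and $w(P)$ with full rules and weak merging.

These are the three columns of the table. Sufficiency is a one-way implication: a merging forecast may fail a test, though it never fails a rule. Since the set may depend on all of ν, our lower bounds also cover rules that respond to announced forecasts.

**Lemma 2:** If some forecast ρ merges to every member of $P$, then $\kappa(P)\le\aleph_0$ and $\tau(P)\le1$. If some forecast ρ weakly merges to every member of $P$, then $w(P)\le1$.

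**Proof:** Given ν, take $D=B_{\rho,\nu}$. At every history,

$$\mu(D|h)-\nu(D|h)\ \ge\ \Delta_{\rho,\nu}(h)-\Delta_{\mu,\rho}(h)\ \ge\ \Delta_{\mu,\nu}(h)-2\Delta_{\mu,\rho}(h).\tag{1}$$

By Lemma 1, the full rule with this $D$ proves the second statement.

For the first, let $r_m$ check $D$ whenever $\Delta_{\rho,\nu}(h)>1/m$. If ν passes $r_m$ under $\mu\in P$, then by (1) and Lemma 1 this rule almost surely checks finitely often. Hence $\limsup_t\Delta_{\mu,\nu}(\omega^t)\le1/m$. The rules $r_1,r_2,\ldots$ are therefore sufficient, and so is the single test $\bigcup_m F(r_m,\nu)$. ■

The empirical transition frequencies merge to every time-homogeneous Markov chain on Ω. Indeed, from some date on the chain stays among the states that it visits infinitely often, and the transition frequencies out of these states converge to the true probabilities. There is also a single forecast that weakly merges to every stationary ergodic process on Ω (Bailey (1976), Ornstein (1978), Algoet (1992)). The empty set is not sufficient for all forecasts on any of these classes, so Lemma 2 gives all the entries of the table that equal 1.

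## 3. Markov Processes

Each rule $r_m$ above guarantees accuracy within $1/m$. One might hope to combine these rules by lowering the threshold gradually. But a rule that has spent many checks on small errors no longer notices an occasional large one. The next theorem shows that no finite division of labor avoids this difficulty.

**Theorem 1:** There is a forecast ν such that for every finite set of rules there is an i.i.d. distribution μ under which ν passes all the rules, while $\limsup_t\Delta_{\mu,\nu}(\omega^t)>0$ almost surely. Hence $\kappa(P)=\aleph_0$ for both the i.i.d. class and the Markov class.

The rules are chosen after the forecast. We overcome this by writing them into the digits of the bias of the coin. The forecast gradually learns the bias, and with it the rules by which it is being judged.

**Proof:** Only the states 0 and 1 are used. At other histories ν is arbitrary.

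*Step 1: A schedule of errors.* Fix $k\ge1$ rules and an outcome. Let $M_1(n)\le\cdots\le M_k(n)$ be their counts at date $n$ in increasing order, and put $M_0(n)=0$ and $M_{k+1}(n)=n$. Each $M_j$ grows by 0 or 1 at each step.

Say that *level* $j\in\{0,\ldots,k\}$ *fires at $n$* if $M_{j+1}(n)$ is a perfect square and exceeds $M_{j+1}(n-1)$. Define

$$e_n=\max\Big\{\frac1{1+M_j(n)}:\ \text{level } j \text{ fires at } n\Big\},$$

with $e_n=0$ if no level fires. The number $e_n$ depends only on $\omega^n$, on $k$, and on the values of $C_1,\ldots,C_k$ at histories shorter than $n$.

Let $j^*$ be the number of rules that check finitely often along the outcome. Then $M_{j^*}$ is bounded and $M_{j^*+1}\to\infty$. We record three consequences.

(i) $\limsup e_n>0$, because level $j^*$ fires infinitely often.

(ii) $e_n\to0$ along those $n$ at which level $j^*$ does not fire. Lower levels fire finitely often, and higher levels contribute at most $1/(1+M_{j^*+1}(n))$.

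(iii) If one of the rules has count $N_T\to\infty$, then for large $T$ level $j^*$ fires at most $\sqrt{N_T}$ times up to $T$. It fires at most $\sqrt{M_{j^*+1}(T)}$ times, and $M_{j^*+1}(T)$ is eventually the least of the unbounded counts.

*Step 2: Coding the rules.* Code $(C_1,\ldots,C_k)$ by the binary sequence that starts with $1^k0$ and then lists the blocks $(C_1(h),\ldots,C_k(h))$, with binary histories ordered by length and then lexicographically. The first $k2^n+1$ digits suffice to compute $e_n$ from $\omega^n$. For large $n$ this is at most $4^n$ digits.

For any binary sequence $z$ let

$$p(z)=\frac14+\sum_{i\ge1}z_i4^{-i}\in\Big[\frac14,\frac7{12}\Big].$$

If $z$ and $z'$ differ within their first $4^n$ digits, then $|p(z)-p(z')|\ge2\varepsilon_n$, where $\varepsilon_n=4^{-4^n}/3$. Fix a strictly increasing sequence of integers $T_n\ge2^n\varepsilon_n^{-2}$.

*Step 3: The forecast.* Let $f_t$ be the frequency of 1's in $\omega^t$, with $f_0=1/2$. After $\omega^{T_n}$, select a sequence $z$ for which $p(z)$ is nearest to $f_{T_n}$, breaking ties lexicographically. Read its first $4^n$ digits as the beginning of a code, and let $\hat e_n$ be the resulting value of $e_n$. If these digits do not supply the required data, let $\hat e_n=0$. Define

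$$\nu(1|\omega^t)=\min\{f_t,3/4\}+\begin{cases}\hat e_n/4&\text{if } t=T_n,\\ 0&\text{otherwise.}\end{cases}$$

This forecast does not depend on any particular set of rules.

*Step 4: Verification.* Given a nonempty finite set of rules with code $z$, let μ be i.i.d. with probability $p=p(z)$ of state 1. By Chebyshev's inequality, $\mu(|f_{T_n}-p|\ge\varepsilon_n)\le2^{-n}$. So almost surely $\hat e_n=e_n$ for all large $n$, and also $f_t\to p$. On such an outcome the error after $\omega^t$ is $e_n/4+o(1)$ if $t=T_n$, and $o(1)$ otherwise.

By (i), the errors do not tend to zero. By (ii), they do tend to zero outside the dates $T_n+1$ for which level $j^*$ fires at $n$. Consider a rule with $N_T\to\infty$. Since $T_n\ge n$, (iii) shows that for large $T$ there are at most $\sqrt{N_T}$ exceptional dates up to $T$. Thus $|\bar S_T|\le\sqrt{N_T}+o(N_T)$, and ν passes the rule by Lemma 1.

The upper bound $\aleph_0$ is given by Lemma 2. ■

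## 4. Unrestricted Processes

Let $P_{\rm all}$ be the class of all distributions. For a forecast ν, let $\pi(h)$ be a state to which $\nu(\cdot|h)$ gives the least probability. For a set $A$ of dates, let $\nu_A$ be the process that follows ν at dates outside $A$, and selects $\pi(\omega^{t-1})$ with certainty at each date $t\in A$. The error of ν is at least 1/2 at dates in $A$, and zero elsewhere. So ν does not merge to $\nu_A$ when $A$ is infinite.

**Example 1:** Let $\Omega=\{0,1\}$ and let ν be the fair coin, with $\pi\equiv0$. Then $\nu_A$ is a fair coin that is forced to show 0 on $A$. The rule that checks state 0 exactly on $A$ detects this. A rule that checks $A$ together with a much larger set of dates does not.

We will choose $A$ so that every given rule either misses it or dilutes it. For the opposite direction, give the space of rules and the space of full rules their product topologies. A rule chooses one of finitely many instructions at each history, so both are Cantor spaces. Each therefore contains a nonmeager set of cardinality non(ℳ).

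**Theorem 2:**

(a) Every nonmeager set of rules is sufficient on $P_{\rm all}$ for all forecasts simultaneously. The same holds for weak merging and nonmeager subsets of the space of full rules.

(b) For every forecast ν and every set of fewer than non(ℳ) rules, there is an infinite set $A$ such that ν passes all the rules under $\nu_A$.

Hence, for every forecast, the least size of a set of rules sufficient on $P_{\rm all}$ is non(ℳ).

Part (b) rests on the following theorem of Bartoszyński (1987). See Bartoszyński and Judah (1995, Section 2.4), or Brech, Brendle and Telles (2024, Theorem 7) for this formulation.

> Let $I$ be countably infinite, and let $b(i)$ be a positive integer for each $i\in I$. Consider fewer than non(ℳ) maps φ, each assigning to every $i$ a set of at most $b(i)$ nonnegative integers. Then there is a function $g:I\to\{0,1,\ldots\}$ such that, for each φ, we have $g(i)\notin\varphi(i)$ for all but finitely many $i$.

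We use it in a recursive form, identifying finite sets with their increasing enumerations.

**Lemma 3:** Let $|J|<\operatorname{non}(\mathcal M)$, and let $b_1,b_2,\ldots$ be finite bounds. For each $j\in J$ and each increasing sequence $\sigma=(a_1,\ldots,a_{n-1})$ of positive integers, let $H_j(\sigma)$ be a set of at most $b_n$ integers. Then there is a sequence with $a_0=0$ and $a_n\ge a_{n-1}+n$ such that, for each $j$,

$$a_n\notin H_j(a_1,\ldots,a_{n-1})\quad\text{for all large } n.$$

**Proof:** Apply the theorem to the countable set of all σ, with $\varphi_j(\sigma)=\{m\ge0:a_{n-1}+n+m\in H_j(\sigma)\}$. Then put $a_n=a_{n-1}+n+g(a_1,\ldots,a_{n-1})$. ■

**Proof of Theorem 2:** (a) Suppose that ν does not merge to μ. For some $d>0$, the event $E$ that $\Delta_{\mu,\nu}(\omega^t)>d$ infinitely often has probability $\alpha>0$. As in KLS, let $r^*$ check $B_{\mu,\nu}(h)$ whenever $\Delta_{\mu,\nu}(h)>d$.

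In the case of weak merging, let $E$ instead be the event that the average error has upper limit greater than $d$, with $d$ chosen so that $\alpha=\mu(E)>0$. Let $r^*$ be the full rule with $D=B_{\mu,\nu}$, and work in the space of full rules.

In either case, Lemma 1 shows that any rule differing from $r^*$ at finitely many histories has $N_T\to\infty$ and $\limsup S_T/N_T\ge d$ almost surely on $E$. Such rules are dense. Put

$$E_n(r)=\{\omega:\ N_T\ge n \text{ and } S_T>dN_T/2 \text{ for some } T\},\qquad G_n=\{r:\mu(E_n(r))>\alpha/2\}.$$

The set $G_n$ contains the dense set just described. It is also open. If $r\in G_n$, the inequality already holds with $T$ restricted to some finite range, and the restricted event depends on only finitely many instructions of $r$.

A nonmeager set must therefore contain a rule $r\in\bigcap_nG_n$. The events $E_n(r)$ decrease, and their intersection is contained in $F(r,\nu)$. Hence $\mu(F(r,\nu))\ge\alpha/2$, and ν does not pass $r$.

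(b) For a rule $r$ and a sequence σ of length $n-1$, let

$$H_r(\sigma)=\big\{t:\ \nu_\sigma(t \text{ is among the first } n^2 \text{ dates checked by } r)>n^{-2}\big\}.$$

These probabilities sum over $t$ to at most $n^2$, so $|H_r(\sigma)|\le n^4$. Let $A=\{a_1,a_2,\ldots\}$ be given by Lemma 3, and fix one of the rules.

Whether $a_n$ is among the first $n^2$ checked dates is determined by $\omega^{a_n-1}$. This history has the same distribution under $\nu_A$ as under $\nu_{\{a_1,\ldots,a_{n-1}\}}$. So the event has $\nu_A$-probability at most $n^{-2}$ for large $n$. By the Borel–Cantelli lemma, almost surely it occurs for no $n$ beyond some random $n_0$.

If $n>n_0$ and date $a_n\le T$ is checked, it follows that $n^2<N_T$. The forecast is correct outside $A$, so

$$|\bar S_T|\le n_0+\sqrt{N_T}.\tag{2}$$

By Lemma 1, ν passes the rule. ■

This proof exploits the fact that a rule takes averages and so forgives rare errors. A general test need not be so forgiving. Nevertheless, the same number of tests is needed.

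**Theorem 3:** Suppose that $\nu(s|h)\ge\delta>0$ for all $s$ and $h$. For every set of fewer than non(ℳ) tests of ν, there is an infinite set $A$ such that ν passes all the tests under $\nu_A$. Hence $\tau(P_{\rm all})=\operatorname{non}(\mathcal M)$.

**Proof:** The idea is that interventions at different dates are orthogonal, so a given event can be sensitive to only a few of them.

Let $\sigma=(a_1,\ldots,a_{n-1})$ and $t>a_{n-1}$. The density of $\nu_{\sigma\cup\{t\}}$ with respect to $\nu_\sigma$ is $1+\chi_t$, where

$$\chi_t=\frac{I(\omega_t=\pi(\omega^{t-1}))}{\nu(\pi(\omega^{t-1})|\omega^{t-1})}-1.$$

Under $\nu_\sigma$ the variables $\chi_t$, $t>a_{n-1}$, are martingale differences with second moments at most $1/\delta$. In particular they are orthogonal. For every event $U$, Bessel's inequality gives

$$\sum_{t>a_{n-1}}\big[\nu_{\sigma\cup\{t\}}(U)-\nu_\sigma(U)\big]^2=\sum_{t>a_{n-1}}\Big(\int_U\chi_t\,d\nu_\sigma\Big)^2\le\frac1\delta.\tag{3}$$

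For each test $F$ choose open sets $U_k\supseteq F$ with $\nu(U_k)\le(\delta/2)^k$, $k\ge1$. Let $H_F(\sigma)$ consist of the dates $t>a_{n-1}$ for which

$$\nu_{\sigma\cup\{t\}}(U_k)-\nu_\sigma(U_k)>2^{-n}\quad\text{for some } k\le n.$$

By (3), $|H_F(\sigma)|\le n4^n/\delta$. Take $A$ from Lemma 3, and write $A_n=\{a_1,\ldots,a_n\}$.

Fix $F$. The density of $\nu_{A_k}$ with respect to ν is at most $\delta^{-k}$, so $\nu_{A_k}(U_k)\le2^{-k}$. If $k$ is large, then $a_n\notin H_F(A_{n-1})$ for all $n>k$. For every $m>k$ we then have

$$\nu_{A_m}(U_k)\le2^{-k}+\sum_{n>k}2^{-n}=2^{1-k}.$$

On any finite union of cylinders, $\nu_{A_m}$ agrees with $\nu_A$ once $m$ is large. The open set $U_k$ is an increasing union of such sets. Thus $\nu_A(F)\le\nu_A(U_k)\le2^{1-k}$ for all large $k$, and $\nu_A(F)=0$.

The upper bound on $\tau(P_{\rm all})$ follows from Theorem 2(a), since failure sets are tests. ■

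## 5. Stationary Ergodic Processes

The processes $\nu_A$ treat certain calendar dates as special. We now show that ruling out such behavior does not reduce the number of rules needed in the worst case. Let $P_{\rm erg}$ be the class of stationary ergodic distributions.

**Example 2:** Let $A$ be a set of positive integers. The *block of type $k$* is the word $0^k11$ if $k\in A$, and $0^k1$ otherwise. Concatenate blocks of independent types $K_1,K_2,\ldots$, with $\Pr(K_i=k)=2^{-k}$ for $k\ge1$. The type of the current block and the position within it form an irreducible, positive recurrent Markov chain. Starting this chain from its invariant distribution yields a stationary ergodic process $\mu_A$.

An outcome begins with a partial block $v$, which has the form $0^i1$ or $0^i11$ with $i\ge0$. Let $V$ be the countable set of these words. Then $\mu_A$ is a mixture of the distributions $\mu_A^v$ of "$v$ followed by independent blocks", $v\in V$.

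The word $v$ is revealed as soon as the pattern 10 first appears. From then on, the true probability of state 1 is 1/2 after a 0, zero after 11, and $I(k\in A)$ after $10^k1$.

For $q\in\{0,1/2\}$ define a forecast $\nu^q$, supported on the states 0 and 1, as follows.

- Until the pattern 10 appears, it is the fair coin.
- Afterwards it gives state 1 probability 1/2 after a 0, and zero after 11.
- After the first occurrence of $10^k1$, it gives state 1 probability $q$.
- After later occurrences of $10^k1$, it predicts with certainty the state that followed the first one.

At histories containing other states it is the fair coin.

Let $\theta_k$ be the date immediately after the first occurrence of $10^k1$. These dates are almost surely finite and distinct. Apart from an initial segment, $\nu^q$ can err only at the dates $\theta_k$, where its error is $|q-I(k\in A)|$.

**Theorem 4:** $\kappa(P_{\rm erg})=\operatorname{non}(\mathcal M)$ and $\tau(P_{\rm erg})=\operatorname{cov}(\mathcal N)$. Moreover, given fewer than non(ℳ) rules, there is a $\mu\in P_{\rm erg}$ under which $\nu^0$ passes all of them and yet almost surely has error 1 infinitely often.

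**Proof:** *Rules.* The upper bound is Theorem 2(a). For the lower bound, take fewer than non(ℳ) rules. For each such rule $r$, each $v\in V$, and each σ of length $n-1$, let

$$H_{r,v}(\sigma)=\big\{k:\ \mu^v_\sigma(\theta_k \text{ is among the first } n^2 \text{ dates checked by } r)>n^{-2}\big\}.$$

The dates $\theta_k$ are distinct, so $|H_{r,v}(\sigma)|\le n^4$. Since non(ℳ) is uncountable, there are fewer than non(ℳ) pairs $(r,v)$. Let $A$ be given by Lemma 3.

Fix $r$ and $v$, and put $\sigma=(a_1,\ldots,a_{n-1})$. Generate outcomes of $\mu_A^v$ and $\mu_\sigma^v$ from the same types $K_i$. The two outcomes have the same $\theta_{a_n}$ and agree before that date, unless a type of at least $a_{n+1}$ appears before the first type equal to $a_n$. The probability of this exception is at most

$$\frac{\Pr(K_1\ge a_{n+1})}{\Pr(K_1=a_n)}=2^{1+a_n-a_{n+1}}\le2^{-n}.$$

For large $n$, therefore, the $\mu_A^v$-probability that $\theta_{a_n}$ is among the first $n^2$ checked dates is at most $n^{-2}+2^{-n}$. This is summable for every $v$, so $\mu_A$-almost surely only finitely many of these events occur.

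After the initial segment, $\nu^0$ errs exactly at the dates $\theta_{a_n}$, each time by 1. Hence (2) holds with a suitable random $n_0$, and $\nu^0$ passes $r$ under $\mu_A$.

*Tests, lower bound.* Let λ be the distribution of a random set $A$ that contains each $k$ independently with probability 1/2. For $v\in V$, the history $v0$ has positive $\nu^{1/2}$-probability, and

$$\nu^{1/2}(\,\cdot\,|v0)=\int\mu_A^v\,d\lambda(A)$$

as distributions on outcomes. If $F$ is a test of $\nu^{1/2}$, it follows that λ-almost every $A$ satisfies $\mu_A^v(F)=0$ for all $v$, and hence $\mu_A(F)=0$. Given fewer than cov(𝒩) tests, some $A$ avoids all the exceptional null sets. Under this $\mu_A$ the forecast passes all the tests, and errs by 1/2 at every $\theta_k$.

*Tests, upper bound.* Fix any ν. Let $L(\omega)$ be the list of limiting frequencies of all finite words in ω, with a dummy value if some limit fails to exist. This is a Borel map into a standard Borel space. For $\mu\in P_{\rm erg}$ it is almost surely equal to a constant $L_\mu$, which determines μ.

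Let $Q$ be the distribution of $L$ under ν. The points that are not atoms of $Q$ can be covered by at most cov(𝒩) Borel $Q$-null sets $Z$. This is immediate if $Q$ is purely atomic. Otherwise it holds because the normalized nonatomic part of $Q$ is Borel isomorphic to Lebesgue measure on $[0,1]$.

If ν passes all the tests $L^{-1}(Z)$ under $\mu\in P_{\rm erg}$, then $L_\mu$ is an atom of $Q$. This leaves countably many μ. For each of them to which ν does not merge, add the failure set of one rule that ν fails under μ. The resulting set of tests is sufficient. ■

## 6. Weak Merging

The errors hidden in Sections 3–5 are sparse, and weak merging tolerates sparse errors. This changes the number of rules that are needed.

We use one more standard cardinal. Consider families of subsets of a countably infinite set in which every finite intersection is infinite. The cardinal 𝔭 is the least size of such a family for which no infinite set is contained, up to finitely many elements, in each member. We also use two known facts, both found in Bartoszyński and Judah (1995).

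- It is consistent that $\operatorname{cov}(\mathcal N)<\mathfrak p$. This holds after forcing Martin's axiom for σ-centered orders, with $2^{\aleph_0}=\aleph_2$, by a finite support iteration of such orders over a model of the continuum hypothesis.
- In the model of Laver (1976), $\operatorname{non}(\mathcal M)=\aleph_2$. Moreover, let $X_1,X_2,\ldots$ be a sequence of nonempty finite sets belonging to the ground model. By the Laver property, $\prod X_n$ is covered by $\aleph_1$ products $\prod Y_n$ with $Y_n\subseteq X_n$ and $1\le|Y_n|\le2^n$.

**Theorem 5:** $\max\{\operatorname{cov}(\mathcal N),\mathfrak p\}\le w(P_{\rm all})\le\operatorname{non}(\mathcal M)$, and $w(P_{\rm all})=\aleph_1$ in Laver's model. Hence each of the inequalities $\operatorname{cov}(\mathcal N)<w(P_{\rm all})$ and $w(P_{\rm all})<\kappa(P_{\rm all})$ is consistent with ZFC.

**Proof:** The upper bound is Theorem 2(a).

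*Lower bounds.* Let ν be the fair coin on $\{0,1\}$. Given fewer than cov(𝒩) rules, some binary outcome lies outside all their failure sets. Under the point mass at this outcome, ν passes the rules and does not weakly merge.

Now take fewer than 𝔭 full rules. Let $J_n$ be the set of dates in $(2^n,2^{n+1}]$. For a rule $r$, let $B_n(r)$ be the event that $|S_T-S_{2^n}|>2^{3n/4}$ for some $T\in J_n$. Doob's maximal inequality gives $\nu(B_n(r))\le2^{-n/2}$.

Call a word $x\in\{0,1\}^{J_n}$ *good for $r$* if $\nu(B_n(r)\mid \omega \text{ equals } x \text{ on } J_n)\le2^{-n/4}$. By Markov's inequality, all but a fraction $2^{-n/4}$ of these words are good. So finitely many rules have infinitely many good words in common. By the definition of 𝔭, there is an infinite set of words of which, for each $r$, all but finitely many are good.

From this set choose $x_j\in\{0,1\}^{J_{n_j}}$, with $n_j$ increasing so fast that $n_j/4\ge j+\ell_j$, where $\ell_j$ is the total length of $x_1,\ldots,x_{j-1}$. Let μ produce $x_j$ on $J_{n_j}$ for every $j$, and independent fair tosses elsewhere. The average error at date $2^{n_j+1}$ is at least 1/4, so ν does not weakly merge to μ.

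Fixing the earlier words multiplies probabilities by at most $2^{\ell_j}$. For each $r$ and large $j$ we therefore have

$$\mu(B_{n_j}(r))\le2^{\ell_j-n_j/4}\le2^{-j}.$$

So almost surely the chosen blocks contribute $O(T^{3/4})$ to $S_T$. The other dates contribute a μ-martingale with bounded increments, which is $o(T)$. Thus ν passes every rule.

*Laver's model.* Let $X_n$ be the set of maps from histories shorter than $n^2$ to subsets of Ω. Regard $y\in X_n$ as a full rule that checks the empty event at longer histories, and write $S^y_T$ for its score. Cover $\prod X_n$ by $\aleph_1$ products $Y=\prod Y_n$ as above.

Fix a forecast ν, one such $Y$, and an integer $m\ge1$. We combine the rules in $Y$ by exponential weights, as in Littlestone and Warmuth (1994). Put

$$W_t=\sum_{n\ge1}\sum_{y\in Y_n}4^{-n}\exp(S_t^y/m),$$

so that $W_0\le1$. Let $q_t(s)$ be the share of $W_{t-1}$ contributed by the terms with $s\in y(\omega^{t-1})$. The weighted mean of the score increments at date $t$ is

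$$u_t=\sum_s q_t(s)\big[I(\omega_t=s)-\nu(s|\omega^{t-1})\big].$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $W_t\le W_{t-1}\exp(u_t/m+1/m^2)$. For every $y\in Y_n$ it follows that

$$\sum_{t\le T}u_t\ \ge\ S_T^y-mn\log4-T/m.$$

For $i=1,\ldots,m$, let $r_{Y,m,i}$ be the full rule that checks $\{s:q_t(s)\ge i/m\}$ at date $t$, and let $S_T^{(i)}$ be its score. The fraction of these events that contain $s$ is within $1/m$ of $q_t(s)$. The mean of the $m$ score increments is thus within $2/m$ of $u_t$, and

$$\max_i S_T^{(i)}\ \ge\ S_T^y-mn\log4-3T/m\qquad(y\in Y_n).\tag{4}$$

There are at most $\aleph_1$ rules $r_{Y,m,i}$. To see that they suffice, suppose that ν does not weakly merge to μ. By Lemma 1, for some $d>0$ the full rule $r^*$ with $D=B_{\mu,\nu}$ has $\limsup S_T/T>d$ with positive probability.

Choose $Y$ so that, for every $n$, the restriction of $B_{\mu,\nu}$ to histories shorter than $n^2$ belongs to $Y_n$. Choose $m>3/d$. At date $T$, apply (4) to this restriction with $n=\lceil\sqrt T\rceil$. Its score through date $T$ is that of $r^*$. Hence $\limsup_T\max_iS_T^{(i)}/T>0$ with positive probability, and ν fails one of the $m$ rules. ■

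## 7. Concluding Remarks

### Long-Run Checks

The argument extends to strong merging, which requires the conditional probabilities of all events to approach each other uniformly. Allow a rule to name an event of any finite horizon, and ignore its instructions until that horizon has elapsed, so that checks do not overlap. Enter each check in $N_T$ and $S_T$ when it is completed. The successive checks, centered at their true conditional probabilities, are bounded martingale differences. So Lemma 1 still holds.

Suppose that strong merging fails. Any event can be approximated under two given measures by an event of finite horizon. Hence, for some $d>0$ and with positive probability, infinitely many histories admit a finite-horizon event whose true probability exceeds the forecast by more than $d$. Let $r^*$ name these events. The proof of Theorem 2(a) now applies, with a countable set of instructions at each history. Theorem 3 supplies the lower bound. So in the worst case exactly non(ℳ) such rules are needed to guarantee strong merging on $P_{\rm all}$.

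### Randomized Checks

KLS also propose rules that check at random. These do not lower the number needed on $P_{\rm all}$. If a randomized test rejects a correct forecast with probability zero, then the outcomes at which it rejects with positive probability form a test in the sense of Definition 3. Theorem 3 applies to these sets.

### Approximate Accuracy

The Markov and stationary lower bounds differ in strength. On the Markov class, the single rule $r_m$ of Lemma 2 guarantees a limiting error of at most $1/m$. Infinitely many rules are needed only to remove the tolerance. On the stationary ergodic class no tolerance below 1 helps, since the errors hidden in Theorem 4 are as large as errors can be.

### The Number for Weak Merging

Theorem 5 shows that $w(P_{\rm all})$ cannot be proved equal to either cov(𝒩) or non(ℳ). We leave open whether it coincides with some other familiar cardinal.
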